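# Sharp stepsizes for semiglobal exponential stability of the discrete-time Arrow-Hurwicz-Uzawa algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete-time Arrow-Hurwicz-Uzawa algorithm is known to be semiglobally exponentially stable for smooth convex programs with a strongly convex cost and linearly independent active constraint gradients. We study how small the stepsize must be for a ball of initial conditions of radius $R$. We consider differentiable convex programs with a KKT point near which the linearization errors of the data are at most quadratic and the Lagrangian grows at least quadratically, uniformly in the optimal multiplier. Without any constraint qualification, we give an explicit stepsize bound under which the KKT set is exponentially stable with overshoot at most $\sqrt3$. In terms of the constants it involves, the bound is optimal up to a factor $24$. For every such program with polynomial data and a Lagrangian of degree $d\ge3$, the largest stepsize giving convergence from the ball has exact order $R^{2-d}$ as $R\to\infty$. If, in addition, the feasible set is bounded and has a Slater point, the best such stepsize halves the error in order $R^{d-1}$ iterations.

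**Keywords** Convex programming · Primal-dual algorithm · Lyapunov stability · Domain of attraction

**Mathematics Subject Classification** 90C25 · 37N40 · 93C55

## 1 Introduction

### 1.1 Problem overview and literature review

This article concerns the iteration

$$x^{t+1}=x^t-\gamma\nabla L(x^t,\lambda^t),\qquad \lambda^{t+1}=\max\{0,\ \lambda^t+\gamma g(x^t)\},\tag{1}$$

started from $x^0\in\mathbb R^n$ and $\lambda^0\ge0$. Here $\gamma>0$ is the stepsize, the gradient is taken in $x$, and $L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$ is the Lagrangian of the convex program

$$\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,r.\tag{2}$$

The method goes back to [1], and its local theory is classical [2, Sec. 4.4].

Bin, Notarnicola and Parisini [3, Theorem 1] proved that (1) is semiglobally exponentially stable: every compact set of initial conditions is attracted exponentially to the optimum once $\gamma$ is small enough. They assume $C^2$ data, a strongly convex cost, and linear independence of the active constraint gradients (LICQ). They also gave an example in which no stepsize works globally.

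Their result leaves a wide quantitative gap. Consider a quadratically constrained quadratic program with a nonaffine constraint, and with both active and inactive constraints. For a ball of radius $R$, the stepsize certified in [3] is $O(R^{-12})$. (In the notation of [3, (16)–(19)], $\beta\gtrsim R^2$, $\varepsilon\lesssim R^{-3}$ and $\bar\gamma_6\lesssim\varepsilon^2/(\beta R^4)$.) Their example, in contrast, only excludes stepsizes above a multiple of $1/R$. Moreover, their contraction factor is $1-O(\gamma^2)$, and their overshoot constant is unbounded as $\gamma\to0$.

Ren et al. [13] extended the analysis to consensus optimization. More recently, Li, Pavel, Antsaklis and Lin [9] treated a distributed variant for strongly monotone games under Slater's condition. They prove semiglobal convergence, and global convergence for affine constraints. Their semiglobal theorem gives no rate, and its stepsize bound [9, (4.5a)] is $O(R^{-3})$ for quadratic constraints. Exponential estimates are also available for unconstrained bilinear coupling [4], for continuous-time dynamics with affine constraints [12], and for augmented Lagrangian variants under LICQ [10, 14]. To our knowledge, the true dependence of the stepsize of (1) on $R$ has not been determined.

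### 1.2 Contributions

We assume convexity, differentiability, existence of a KKT pair, and two quadratic bounds near the minimizer (Sect. 2.1). These hypotheses are weaker than those of [3]. Under them we prove the following.

1. *Stability with an explicit stepsize.* The KKT set is exponentially stable whenever $\gamma\le1/(12M_R)$, where $M_R$ is an explicit curvature constant. The overshoot is at most $\sqrt3$, and the decay exponent is linear in $\gamma$. For data with globally Lipschitz gradients, stepsizes of order $1/R$ are allowed.
2. *Sharpness of the stepsize.* The constant $1/12$ cannot be replaced by $2$. For every polynomial program whose Lagrangian has degree $d\ge3$, the largest stepsize giving convergence has order $R^{2-d}$. Thus the exponent $-12$ above becomes $-1$, and this is optimal for each such problem.
3. *Sharpness of the rate.* Under Slater's condition, the decay exponent is at least of order $\gamma/(1+R)$. For large $R$, this order is optimal for every such problem with a bounded feasible set.

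### 1.3 A systems-theoretic approach

As observed in [3], (1) is a discretized damped oscillator. Each dual step can add $\gamma^2|g(x)-g(x^\star)|^2$ to the squared distance from the optimum. For quadratic constraints this is of order $\gamma^2R^4$, while a quadratic cost dissipates only order $\gamma R^2$. A direct comparison of the two therefore requires $\gamma\lesssim R^{-2}$.

However, a large constraint violation raises the multipliers. This increases the curvature of the Lagrangian, and with it the damping. We account for this effect by *subtracting* a Bregman divergence of the Lagrangian from the Lyapunov function. The nonlinear part of the dual discretization error then cancels exactly.

We combine this correction with a cross term, as in [3], but with the Jacobian frozen at the optimum, as in [10, 12, 14]. As in [9], we retain the negative term produced by the projection. For the converse, we show that far from the optimum (1) behaves like a tensor power method.

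### 1.4 Organization and notation

*Organization.* Section 2 sets out the hypotheses and Sect. 3 states the results. Sections 4 and 5 contain the proofs, with one lemma deferred to the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean and operator norms, $|z|_Z$ for the distance from $z$ to a set $Z$, and $\hat v:=v/|v|$. Vector inequalities and maxima are componentwise. The matrix $\nabla g\in\mathbb R^{n\times r}$ has columns $\nabla g_i$. The state is $z=(x,\lambda)$, always with $\lambda\ge0$. A superscript $+$ denotes the value after one step of (1). We write $A\asymp B$ if $A/B$ lies between two positive constants.

## 2 The framework

### 2.1 Standing assumptions and optimality conditions

**Assumption 1** The functions $f,g_1,\dots,g_r:\mathbb R^n\to\mathbb R$ are convex and differentiable, and some $z^\star=(x^\star,\lambda^\star)$ satisfies the KKT conditions

$$\nabla L(x^\star,\lambda^\star)=0,\qquad g(x^\star)\le0,\qquad\lambda^\star\ge0,\qquad\langle\lambda^\star,g(x^\star)\rangle=0.\tag{3}$$

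Fix such a pair, and put

$$\tilde x:=x-x^\star,\qquad J:=\nabla g(x^\star),\qquad s:=-g(x^\star),\qquad b(\lambda):=\nabla L(x^\star,\lambda).$$

The optimal multipliers form the polyhedron

$$\Lambda:=\{\nu\ge0:\ b(\nu)=0,\ \langle s,\nu\rangle=0\},$$

which may be unbounded. The linearization errors

$$\phi_0(x):=f(x)-f(x^\star)-\langle\nabla f(x^\star),\tilde x\rangle,\qquad \phi(x)=(\phi_1(x),\dots,\phi_r(x)):=g(x)+s-J^\top\tilde x$$

are convex and nonnegative. For $\lambda\ge0$, the same is true of the Bregman divergence

$$D(x,\lambda):=\phi_0(x)+\langle\lambda,\phi(x)\rangle=L(x,\lambda)-L(x^\star,\lambda)-\langle b(\lambda),\tilde x\rangle\tag{4}$$

as a function of $x$.

**Assumption 2** There exist $\ell_0,c_0,\rho>0$ such that, whenever $|\tilde x|\le\rho$:

A. $\phi_i(x)\le\ell_0|\tilde x|^2$ for $i=0,\dots,r$;

B. $D(x,\nu)\ge c_0|\tilde x|^2$ for all $\nu\in\Lambda$.

Part A holds if the gradients are Lipschitz near $x^\star$. Part B holds if $f$ is strongly convex near $x^\star$, but the curvature may also come from the constraints. By convexity, part B implies

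$$\forall x\in\mathbb R^n,\ \forall\nu\in\Lambda,\qquad D(x,\nu)\ge c_0|\tilde x|\min\{|\tilde x|,\rho\}.\tag{5}$$

Some statements also use *Slater's condition*, namely $g(\bar x)<0$ for some $\bar x$. The hypotheses of [3] imply Assumptions 1 and 2, Slater's condition, and $\Lambda=\{\lambda^\star\}$.

### 2.2 Optimality and equilibria

**Lemma 1** *Under Assumptions 1 and 2, $x^\star$ is the only solution of (2), and the set of equilibria of (1) is $Z:=\{x^\star\}\times\Lambda$. Moreover, there exists $H>0$ such that*

$$\forall\lambda\ge0,\qquad|\lambda|_\Lambda\le H\big(|b(\lambda)|+\langle s,\lambda\rangle\big).\tag{6}$$

*Proof* If $x\ne x^\star$ is feasible, then (5) gives $f(x)\ge L(x,\lambda^\star)=f(x^\star)+D(x,\lambda^\star)>f(x^\star)$. The fixed-point equations of (1) are the KKT conditions, which are sufficient for optimality. This identifies the equilibria.

Hoffman's theorem [6] states that the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the residual. Applied to the system defining $\Lambda$, it gives (6). □

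## 3 Main results

For $R>0$, let $B_R:=\{z:\ \lambda\ge0,\ |z-z^\star|\le R\}$ and

$$\begin{aligned}
\ell_R&:=\sup\{2D(x,\lambda)/|\tilde x|^2:\ 0<|\tilde x|\le3R,\ \lambda\ge0,\ |\lambda-\lambda^\star|\le3R\},\\
c_R&:=\inf\{2D(x,\nu)/|\tilde x|^2:\ 0<|\tilde x|\le3R,\ \nu\in\Lambda\}.
\end{aligned}$$

Assumption 2, continuity and (5) give $0<c_R\le\ell_R<\infty$ and $1/c_R=O(1+R)$. Define

$$M_R:=\max\Big\{\ell_R,\frac{|J|^2}{c_R}\Big\},\qquad\bar\gamma(R):=\frac1{12M_R},\qquad\tau_R:=\frac6{c_R}+18H^2M_R+2HR.\tag{7}$$

Both $M_R$ and $\tau_R$ are nondecreasing in $R$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $R>0$ and $0<\gamma\le\bar\gamma(R)$. Every solution of (1) with $z^0\in B_R$ stays in $B_{3R/2}$ and satisfies*

$$\forall t\in\mathbb N,\qquad|z^t|_Z\le\sqrt3\,\exp\Big(-\frac{\gamma t}{2\tau_R}\Big)|z^0|_Z.\tag{8}$$

*It converges to a point $z^\infty\in Z$, and $|z^t-z^\infty|\le3|z^t|_Z$.*

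*If Slater's condition also holds, there is $K>0$, independent of $R$, $\gamma$ and $z^0$, such that for all $t\in\mathbb N$ and $\varepsilon\in(0,1)$,*

$$|z^t|_Z\le\sqrt3\,\exp\Big(-\frac{\gamma t}{K(1+R)}\Big)|z^0|_Z,\tag{9a}$$

$$\gamma t\ge K\big(R+\log(2/\varepsilon)\big)\implies|z^t|_Z\le\varepsilon|z^0|_Z.\tag{9b}$$

Every compact set of initial conditions lies in some $B_R$, so Theorem 1 contains [3, Theorem 1]. The bound $\bar\gamma(R)$ involves neither the smallest singular value of the active Jacobian nor the slack of the inactive constraints. If all gradients are globally Lipschitz, then $M_R$ and $\tau_R$ are $O(1+R)$.

The next theorem gives the matching negative results.

**Theorem 2** *The following hold.*

A. *For all $\ell\ge c>0$ and $j>0$, there is a quadratic program satisfying Assumptions 1 and 2, with $\ell_R=\ell$, $c_R=c$ and $|J|=j$ for all $R$, that has the following property. For every $\gamma\ge2/M_R$, nonconvergent solutions of (1) start arbitrarily close to $z^\star$.*

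B. *Let $f,g_1,\dots,g_r$ be convex polynomials, and suppose that the total degree $d$ of $L$ in $(x,\lambda)$ is at least $3$. There is $K'>0$ such that, for every $\gamma>0$, some solution with $|z^0|\le K'(1+\gamma^{-1/(d-2)})$ satisfies $|x^t|\to\infty$.*

C. *Let Assumptions 1 and 2 and Slater's condition hold, and let the feasible set be bounded. There is $\kappa>0$ such that, for all large $R$, some $z^0\in B_R$ satisfies $|z^t|_Z>\frac12|z^0|_Z$ for all $\gamma>0$ and $t\le\kappa R/\gamma$.*

Call $\gamma$ *admissible for $R$* if every solution starting in $B_R$ converges. Let $\gamma^\star(R)$ be the supremum of the admissible stepsizes. Let $N(R)$ be the least $t$ such that some admissible stepsize gives $|z^t|_Z\le\frac12|z^0|_Z$ for all $z^0\in B_R$.

**Corollary 1** *Let Assumptions 1 and 2 hold with polynomial data, and let $d$ be the total degree of $L$. A single stepsize gives convergence from every initial condition if and only if $f$ is quadratic and $g$ is affine. Otherwise $d\ge3$ and, as $R\to\infty$,*

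$$\gamma^\star(R)\asymp\bar\gamma(R)\asymp R^{2-d}.$$

*If $d\ge3$, Slater's condition holds and the feasible set is bounded, then also $N(R)\asymp R^{d-1}$. The implied constants depend on the problem.*

*Proof* If $f$ is quadratic and $g$ is affine, then $D$ is a fixed quadratic form in $\tilde x$. Hence $\bar\gamma(R)$ does not depend on $R$, and Theorem 1 gives global convergence.

Otherwise $d\ge3$. The polynomial $D$ has degree at most $d$ in $(\tilde x,\lambda)$, and each of its monomials has degree at least $2$ in $\tilde x$. Thus $\ell_R=O(R^{d-2})$. Since $1/c_R=O(R)$, Theorem 1 gives $\gamma^\star(R)\ge\bar\gamma(R)\gtrsim R^{2-d}$.

By Theorem 2-B, an admissible $\gamma$ satisfies $R<|z^\star|+K'(1+\gamma^{-1/(d-2)})$. For large $R$ this gives $\gamma\le(2K'/R)^{d-2}$, which also excludes global convergence. The estimate of $N(R)$ now follows from (9b) and Theorem 2-C. □

Global convergence with affine constraints was already obtained in [9], under the hypotheses made there. Corollary 1 shows that every other polynomial program in our class fails to have this property unless it is a quadratic program.

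## 4 Proof of Theorem 1

Sections 4.1 and 4.2 collect elementary estimates. Sections 4.3 and 4.4 introduce the Lyapunov candidate and prove its descent. Boundedness follows in Sect. 4.5, the bound (8) in Sect. 4.6, and the bounds (9) in Sect. 4.7.

### 4.1 Preliminary definitions

Fix $R$ and $\gamma$ as in the theorem, and drop the subscript from $M_R$, $c_R$ and $\tau_R$. By (7),

$$c\le M,\qquad|J|^2\le Mc\le M^2,\qquad\gamma M\le\tfrac1{12}.$$

For a state $z$ and a multiplier $\nu\in\Lambda$, write $z_\nu:=(x^\star,\nu)$, $\phi=\phi(x)$, and

$$\begin{gathered}
a:=J^\top\tilde x,\qquad b:=b(\lambda)=J(\lambda-\nu),\qquad p:=\nabla D(x,\lambda),\qquad u:=p+b,\\
w:=(\lambda^+-\lambda)/\gamma,\qquad\Psi:=\langle p,\tilde x\rangle-D(x,\lambda),\qquad Q_\nu:=\Psi+D(x,\nu).
\end{gathered}$$

With this notation,

$$x^+=x-\gamma u,\qquad g(x)=a+\phi-s,\qquad Q_\nu=\langle p,\tilde x\rangle-\langle\lambda-\nu,\phi\rangle.\tag{10}$$

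The gradient inequality for $D(\cdot,\lambda)$ reads

$$\forall y\in\mathbb R^n,\qquad\langle p,y\rangle\le\Psi+D(x^\star+y,\lambda).\tag{11}$$

Taking $y=0$ shows that $\Psi\ge0$. Finally, since $\lambda^+$ is the projection of $\lambda+\gamma g(x)$ onto the nonnegative orthant,

$$\forall v\ge0,\qquad\langle\lambda^+-v,w\rangle\le\langle\lambda^+-v,g(x)\rangle.\tag{12}$$

### 4.2 A preparatory lemma

The bound on $p$ below is a local form of an inequality for quadratically upper bounded convex functions; see [5].

**Lemma 2** *For all $z\in B_{3R/2}$ and $\nu\in\Lambda$,*

$$|a|^2+|p|^2\le2MQ_\nu,\qquad|\nabla\phi(x)|\le\sqrt2M,\qquad|z^+-z^\star|\le1.3\,|z-z^\star|.$$

*Proof* Let $\varphi\ge0$ be convex and differentiable, with $\varphi(x^\star+y)\le\frac k2|y|^2$ for $|y|\le3R$. We claim that $|\nabla\varphi(x)|\le2k|\tilde x|$. This is clear if $\nabla\varphi(x)=0$, which includes the case $\tilde x=0$. Otherwise, take $y$ of length $2|\tilde x|\le3R$ in the direction of $\nabla\varphi(x)$. Then

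$$|\nabla\varphi(x)||\tilde x|\le\langle\nabla\varphi(x),y-\tilde x\rangle\le\varphi(x^\star+y)\le2k|\tilde x|^2.$$

With $\varphi=D(\cdot,\lambda)$ and $k=M$, the claim gives $|p|\le2M|\tilde x|$. Hence $y=p/M$ has length at most $3R$, and (11) gives $|p|^2\le2M\Psi$. Also, $|a|^2\le Mc|\tilde x|^2\le2MD(x,\nu)$. This proves the first inequality.

For a unit vector $v\ge0$, we have $3R\langle v,\phi(\cdot)\rangle\le D(\cdot,\lambda^\star+3Rv)$. We may thus take $\varphi=\langle v,\phi(\cdot)\rangle$ and $k=M/(3R)$, and obtain

$$|\nabla\phi(x)v|\le M,\qquad\langle v,\phi\rangle\le\tfrac M4|\tilde x|.$$

Splitting an arbitrary vector into its positive and negative parts gives the second inequality. Since $\phi\ge0$, we also get $|\phi|\le\frac M4|\tilde x|$.

Finally, $\lambda^\star=\max\{0,\lambda^\star-\gamma s\}$ and the projection is nonexpansive. Therefore

$$|z^+-z^\star|\le|z-z^\star|+\gamma\big(|(b,a)|+|p|+|\phi|\big)\le\big(1+\tfrac{13}4\gamma M\big)|z-z^\star|,$$

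and $1+\frac{13}{48}<1.3$. □

### 4.3 The Lyapunov candidate

Define

$$C(z):=\langle b(\lambda),\tilde x\rangle-D(x,\lambda),\qquad V_\nu(z):=|z-z_\nu|^2+2\gamma C(z),\qquad W(z):=C(z)+\langle s,\lambda\rangle.$$

The correction $C$ does not depend on $\nu$. Hence

$$V(z):=\min_{\nu\in\Lambda}V_\nu(z)=|z|_Z^2+2\gamma C(z),$$

and the minimum is attained at the projection of $\lambda$ onto $\Lambda$.

**Lemma 3** *For all $z\in B_{3R/2}$ and $\nu\in\Lambda$,*

$$-M|z|_Z^2\le C(z)\le\tfrac M2|z|_Z^2,\qquad\tfrac56|z-z_\nu|^2\le V_\nu(z)\le\tfrac{13}{12}|z-z_\nu|^2.$$

*Proof* We have $|\langle b,\tilde x\rangle|\le M|\lambda|_\Lambda|\tilde x|\le\frac M2|z|_Z^2$ and $0\le D(x,\lambda)\le\frac M2|\tilde x|^2$. This bounds $C$. The bounds on $V_\nu$ follow from $2\gamma M\le\frac16$ and $|z|_Z\le|z-z_\nu|$. □

### 4.4 Descent on $B_{3R/2}$

**Lemma 4** *For all $z\in B_{3R/2}$ and $\nu\in\Lambda$,*

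$$V_\nu^+-V_\nu\le-\gamma\big(Q_\nu+2\langle s,\lambda^+\rangle\big),\tag{13}$$

$$W^+-W\le\gamma\big(\tfrac52MQ_\nu-\tfrac34|b|^2\big).\tag{14}$$

*Proof* We begin with the squared distance. The primal update gives

$$|\tilde x^+|^2-|\tilde x|^2=-2\gamma\langle p,\tilde x\rangle-2\gamma\langle\lambda-\nu,a\rangle+\gamma^2|u|^2.$$

For the dual update, (12) with $v=\nu$, (10) and $\langle s,\nu\rangle=0$ give

$$\begin{aligned}
|\lambda^+-\nu|^2-|\lambda-\nu|^2&=2\gamma\langle\lambda^+-\nu,w\rangle-\gamma^2|w|^2\\
&\le2\gamma\langle\lambda-\nu+\gamma w,\ a+\phi\rangle-2\gamma\langle s,\lambda^+\rangle-\gamma^2|w|^2.
\end{aligned}$$

Adding these and using (10), we obtain

$$|z^+-z_\nu|^2-|z-z_\nu|^2\le-2\gamma\big(Q_\nu+\langle s,\lambda^+\rangle\big)+\gamma^2\big(|u|^2-|w|^2+2\langle w,a+\phi\rangle\big).\tag{15}$$

Next we estimate the increment of $C$. Since $b^+=b+\gamma Jw$,

$$\langle b^+,\tilde x^+\rangle-\langle b,\tilde x\rangle=\gamma\langle w,a\rangle-\gamma\langle b,u\rangle-\gamma^2\langle Jw,u\rangle.$$

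Since $D(\cdot,\lambda^+)$ is convex and $D$ is affine in $\lambda$,

$$D(x^+,\lambda^+)\ge D(x,\lambda)+\gamma\langle w,\phi\rangle-\gamma\langle p+\gamma\nabla\phi(x)w,\ u\rangle.$$

Lemma 2 gives $\gamma|\nabla\phi(x)-J|\le(\sqrt2+1)/12\le\frac14$. Subtracting the last two displays, and using $\langle p-b,u\rangle=|p|^2-|b|^2$, we get

$$C^+-C\le\gamma\big(\langle w,a-\phi\rangle+|p|^2-|b|^2+\tfrac18|u|^2+\tfrac18|w|^2\big).\tag{16}$$

Now add $2\gamma$ times (16) to (15). The terms $\langle w,\phi\rangle$ cancel, and the coefficient of $\gamma^2$ becomes

$$\big(4\langle w,a\rangle-\tfrac34|w|^2\big)+\big(\tfrac{13}4|p|^2+\tfrac52\langle p,b\rangle-\tfrac34|b|^2\big)\le\tfrac{16}3\big(|a|^2+|p|^2\big)\le\tfrac{32}3MQ_\nu.$$

Here we maximized over $w$ and $b$, and then used Lemma 2. Since $\frac{32}3\gamma M\le1$, this proves (13).

For (14), add $\gamma\langle w,s\rangle$ to (16). We have $a-\phi+s=2a-g(x)$, and (12) with $v=\lambda$ gives $\langle w,g(x)\rangle\ge|w|^2$. Using also $|u|^2\le2|p|^2+2|b|^2$, we find

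$$W^+-W\le\gamma\big(2\langle w,a\rangle-\tfrac78|w|^2+\tfrac54|p|^2-\tfrac34|b|^2\big)\le\gamma\big(\tfrac87|a|^2+\tfrac54|p|^2-\tfrac34|b|^2\big).$$

Lemma 2 now yields (14). □

### 4.5 Equiboundedness

Let $z^0\in B_R$. We show by induction that $|z^t-z^\star|^2\le1.3R^2$ for all $t$.

Suppose that this holds up to time $t$. Since $1.3^{3/2}<\frac32$, Lemma 2 gives $z^{t+1}\in B_{3R/2}$. By (13), $V_{\lambda^\star}(z^{t+1})\le V_{\lambda^\star}(z^0)$. Lemma 3 then gives $|z^{t+1}-z^\star|^2\le\frac65\cdot\frac{13}{12}R^2=1.3R^2$, which completes the induction.

Lemmas 3 and 4 therefore apply along the whole solution, for every $\nu\in\Lambda$. Consequently, for all $t\ge k$,

$$|z^t-z_\nu|^2\le1.3\,|z^k-z_\nu|^2,\qquad|z^t|_Z^2\le1.3\,|z^k|_Z^2.\tag{17}$$

### 4.6 Convergence rate and exponential bound

To obtain an exponent linear in $\gamma$, we use a function that does not depend on $\gamma$:

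$$U(z):=|z|_Z^2+\frac{W(z)}{4M}.$$

By Lemma 3, on $B_{3R/2}$,

$$\tfrac34|z|_Z^2\le U(z)\le\tfrac98|z|_Z^2+\frac{\langle s,\lambda\rangle}{4M}.\tag{18}$$

We can write $U=V+2\gamma\langle s,\lambda\rangle+\beta W$, where $\beta:=\frac1{4M}-2\gamma\in[\frac1{12M},\frac1{4M}]$.

Let $\nu$ be the projection of $\lambda$ onto $\Lambda$, so that $V^+-V\le V_\nu^+-V_\nu$. Then Lemma 4 and $Q_\nu\ge\frac c2|\tilde x|^2$ give

$$U^+-U\le-\gamma\Big(\frac{3c}{16}|\tilde x|^2+\frac{|b|^2}{16M}+2\langle s,\lambda\rangle\Big).\tag{19}$$

Multiply (6) by $|\lambda|_\Lambda$, and use Young's inequality together with $|\lambda|_\Lambda\le3R/2$. This gives

$$|\lambda|_\Lambda^2\le H^2|b|^2+3HR\langle s,\lambda\rangle.$$

Hence, by (18),

$$U\le\tfrac98|\tilde x|^2+\tfrac98H^2|b|^2+\Big(\tfrac{27}8HR+\frac1{4c}\Big)\langle s,\lambda\rangle.$$

By (7), the right side is at most $\tau$ times the bracket in (19). Thus

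$$U^+\le(1-\gamma/\tau)\,U.\tag{20}$$

It remains to control the linear term in (18). Let $T:=\lceil1/(\gamma M)\rceil$. Summing (13), with $\nu$ the projection of $\lambda^0$ onto $\Lambda$, gives

$$2\gamma\sum_{t=1}^T\langle s,\lambda^t\rangle\le\tfrac{13}{12}|z^0|_Z^2.$$

So some $k\in\{1,\dots,T\}$ satisfies $\langle s,\lambda^k\rangle\le\frac{13}{24}M|z^0|_Z^2$. By (17) and (18),

$$U(z^k)\le\big(\tfrac98\cdot1.3+\tfrac{13}{96}\big)|z^0|_Z^2\le1.6\,|z^0|_Z^2.$$

Also, $\gamma k\le13/(12M)\le\tau/5$. For $t\ge k$, (18) and (20) therefore give

$$|z^t|_Z^2\le\tfrac43\cdot1.6\,e^{1/5}e^{-\gamma t/\tau}|z^0|_Z^2\le3e^{-\gamma t/\tau}|z^0|_Z^2.$$

For $t<k$, the same final bound follows from (17), because $1.3\,e^{1/5}<3$. This proves (8).

Finally, for any $k$, apply (17) with $z_\nu$ the projection of $z^k$ onto $Z$. It gives $|z^t-z^k|\le(1+\sqrt{1.3})|z^k|_Z$ for all $t\ge k$. Hence the solution is a Cauchy sequence, its limit $z^\infty$ lies in $Z$, and $|z^k-z^\infty|\le3|z^k|_Z$.

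### 4.7 The rate under Slater's condition

Slater points are a standard tool for bounding dual iterates; see [11]. Here we use one to show that solutions reach a fixed ball in $O(R/\gamma)$ steps.

Choose $\bar x$ and $h\in(0,c_0\rho]$ with $g_i(\bar x)\le-h$ for all $i$. Put $y:=\bar x-x^\star$ and

$$k_0:=h\rho+h|\lambda^\star|+f(\bar x)-f(x^\star),\qquad R_0:=\max\{1,\ 2k_0/h,\ |y|,\ 2\bar\gamma(1)|s|\}.$$

These constants do not depend on $R$ or $\gamma$. Suppose first that $R>R_0$, so that $\gamma\le\bar\gamma(R_0)\le\bar\gamma(1)$. Define

$$P(z):=V_{\lambda^\star}(z)+2\gamma\langle s,\lambda\rangle-\langle y,\tilde x\rangle+|y|^2.$$

By Lemma 3, $P\ge0$ on $B_{3R/2}$. By (11) and (4),

$$\langle y,u\rangle\le\Psi+L(\bar x,\lambda)-L(x^\star,\lambda)\le\Psi+f(\bar x)-f(x^\star)-h|\lambda|+\langle s,\lambda\rangle.$$

By (5), $D(x,\lambda^\star)\ge h(|\tilde x|-\rho)$. Combining these two estimates with (13), we obtain

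$$P^+-P\le-\gamma\big(Q_{\lambda^\star}+2\langle s,\lambda\rangle-\langle y,u\rangle\big)\le-\gamma\big(h|z-z^\star|-k_0\big).$$

If $z\in B_{3R/2}\setminus B_{R_0}$, the choice of $R_0$ gives

$$P\le9|z-z^\star|^2,\qquad0\le P^+\le P-\tfrac{\gamma h}2|z-z^\star|\le P-\tfrac{\gamma h}6\sqrt P.$$

In particular $P>0$, and concavity of the square root yields $\sqrt{P^+}\le\sqrt P-\gamma h/12$. If $z^0\notin B_{R_0}$, then $\sqrt{P(z^0)}\le3R$. In all cases, the solution therefore lies in $B_{R_0}$ at some time $k$ with $\gamma k\le36R/h$.

Set $\tau_0:=\tau_{R_0}$ and $\alpha:=18/(h\tau_0)$. Use (17) up to time $k$, and (8) with radius $R_0$ from time $k$ on. Since $\sqrt{3\cdot1.3}<2$, we get

$$\forall t\in\mathbb N,\qquad|z^t|_Z\le2\exp\Big(\alpha R-\frac{\gamma t}{2\tau_0}\Big)|z^0|_Z.\tag{21}$$

If $R\le R_0$, then (21) follows directly from (8), because $\tau_R\le\tau_0$.

Let $K:=6\tau_0(1+\alpha)$. Then (21) implies (9b). For (9a), take the weighted geometric mean of (21) and the bound $|z^t|_Z\le\sqrt{1.3}\,|z^0|_Z$, with weight $1/(3+3\alpha R)$ on (21). The resulting prefactor is at most $\sqrt{1.3}\,e^{1/3}<\sqrt3$, and the decay exponent is at least $\gamma t/(K(1+R))$. This completes the proof of Theorem 1. □

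## 5 Proof of Theorem 2

### 5.1 The constant in the stepsize bound

Take $n=2$, $r=1$, and

$$f(x)=\tfrac\ell2x_1^2+\tfrac c2x_2^2-jx_2,\qquad g(x)=jx_2.$$

The only equilibrium is $x^\star=0$, $\lambda^\star=1$, and the constants are as stated. If $\gamma\ge2/\ell$, then $x_1^+=(1-\gamma\ell)x_1$ does not converge unless $x_1^0=0$.

Otherwise $2/M_R\le\gamma<2/\ell$, which forces $\gamma j^2\ge2c$ and $\gamma c<2$. At every step with $\lambda^+>0$, the vector $(x_2,\lambda-1)$ is multiplied by

$$\begin{pmatrix}1-\gamma c&-\gamma j\\ \gamma j&1\end{pmatrix}.$$

This matrix has trace in $(0,2)$ and determinant greater than $1$. Its eigenvalues are thus nonreal, with modulus greater than $1$.

A convergent solution tends to the equilibrium, so it eventually obeys this linear recursion. It must then have $(x_2,\lambda-1)=0$ at some finite time. The matrix is invertible, so backward induction gives $(x_2^0,\lambda^0-1)=0$. This proves part A.

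### 5.2 Divergence for polynomial programs

If a convex polynomial $\varphi$ has degree at most $q$, its homogeneous part of degree $q$ is convex, being the limit of $\omega^{-q}\varphi(\omega x)$ as $\omega\to\infty$. A convex form of degree $q\ge2$ has a critical point at the origin, so it is nonnegative. If it is nonzero, then $q$ is even.

For a single convex form, the normalized gradient iteration does not decrease the value of the form. This is the principle behind the symmetric higher-order power method [7, 8]. We need a version in which two blocks are updated simultaneously. Its proof is in the Appendix.

**Lemma 5** *Let $G=(G_1,\dots,G_r)\not\equiv0$, where each $G_i$ is zero or a convex form of even degree $q\ge2$. Put $m:=\max_{|x|=1}|G(x)|$ and $\theta(x,\lambda):=\langle\hat\lambda,G(\hat x)\rangle$. There is $\eta\in(0,m/2]$ such that, for all unit vectors $x$ and $\lambda\ge0$,*

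$$\theta(x,\lambda)\ge m-\eta\implies\theta\big(\nabla G(x)\lambda,\ G(x)\big)\ge\theta(x,\lambda).$$

Write $X:=|x|$, $Y:=|\lambda|$ and $q:=\max_i\deg g_i$. In this subsection, all implied constants depend only on $f$ and $g$, and not on $\gamma$.

In each of the two cases below, we define functions $\theta$ and $\epsilon\ge1/X$ of the state. We then find positive constants $m,\eta,\bar\epsilon,k$, independent of $\gamma$, such that

$$\theta\ge m-\eta,\quad\epsilon\le\bar\epsilon\quad\implies\quad\theta^+\ge\theta-k\epsilon,\quad\epsilon^+\le k\epsilon^2.\tag{22}$$

*Case 1: $\deg f\le q$.* Then $d=q+1$, and $q\ge2$ is even. Let $G$ be the homogeneous part of $g$ of degree $q$. Take $\theta,m,\eta$ from Lemma 5, and put

$$\epsilon_1:=\frac1{\gamma YX^{q-2}},\qquad\epsilon_2:=\frac Y{\gamma X^q},\qquad\epsilon:=\max\Big\{\frac1X,\frac1Y,\epsilon_1,\epsilon_2\Big\}.$$

For $\epsilon\le1$, we have $\nabla L(x,\lambda)=\nabla G(x)\lambda+O(X^{q-1}+YX^{q-2})$. Since $G(x)\ge0$ and the projection is nonexpansive, we also have $|\lambda^+-\gamma G(x)|\le Y+O(\gamma X^{q-1})$. Therefore

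$$x^+=-\frac X{\epsilon_1}\big(\nabla G(\hat x)\hat\lambda+O(\epsilon)\big),\qquad\lambda^+=\frac Y{\epsilon_2}\big(G(\hat x)+O(\epsilon)\big).\tag{23}$$

Suppose that $\theta\ge m-\eta$. Then $|G(\hat x)|\ge m/2$ and, by Euler's identity, $|\nabla G(\hat x)\hat\lambda|\ge qm/2$. For small $\epsilon$, (23) gives $X^+\asymp X/\epsilon_1$ and $Y^+\asymp Y/\epsilon_2$. Hence

$$1/X^+=O(\epsilon^2),\qquad1/Y^+=O(\epsilon^2),\qquad\epsilon_1^+=O(\epsilon_2\epsilon_1^{q-1}),\qquad\epsilon_2^+=O(\epsilon_1^q),$$

so $\epsilon^+=O(\epsilon^2)$.

The function $\theta$ is even in $x$ and invariant under positive scaling of each argument. It is Lipschitz on sets where both arguments are bounded away from zero. Thus (23) and Lemma 5 give $\theta^+\ge\theta-O(\epsilon)$, which proves (22).

In this case we choose $z^0:=\omega\,(\bar x,G(\bar x)/m)$, where $\bar x$ is a unit vector with $|G(\bar x)|=m$, and $\omega>0$ is fixed below.

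*Case 2: $\deg f>q$.* Then $d=\deg f\ge4$ is even. Since $q$ is even or at most $1$, we have $q\le d-2$. Let $F$ be the leading form of $f$, and put

$$\theta:=F(\hat x),\qquad m:=\max_{|x|=1}F(x),\qquad\eta:=\frac m2,\qquad\epsilon:=\max\Big\{\frac1X,\frac1{\gamma X^{d-2}}\Big\}.$$

Here we prove (22) for states with $Y\le X$, and show that this inequality is preserved. For such states with $\epsilon\le1$,

$$x^+=-\gamma X^{d-1}\big(\nabla F(\hat x)+O(\epsilon)\big),\qquad Y^+=\gamma X^{d-1}O(\epsilon).$$

If $\theta\ge m/2$, then $v:=\nabla F(\hat x)$ satisfies $|v|\ge dm/2$. For small $\epsilon$, it follows that $Y^+\le X^+$ and $X/X^+=O(\epsilon)$. Hence $\epsilon^+=O(\epsilon^2)$. By convexity,

$$F(\hat v)\ge F(\hat x)+\langle v,\hat v-\hat x\rangle\ge F(\hat x).$$

As $F$ is even, this gives $\theta^+\ge\theta-O(\epsilon)$, and (22) follows.

In this case we choose $z^0:=(\omega\bar x,0)$, where $\bar x$ is a unit vector with $F(\bar x)=m$.

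*Conclusion.* In both cases, $\theta(z^0)=m$ and $\epsilon(z^0)=\max\{1/\omega,\ 1/(\gamma\omega^{d-2})\}$. Set

$$\epsilon_*:=\min\Big\{\bar\epsilon,\frac1{2k},\frac\eta{2k}\Big\},\qquad\omega:=\max\big\{\epsilon_*^{-1},\ (\gamma\epsilon_*)^{-1/(d-2)}\big\}.$$

Induction on (22) gives, for all $t$,

$$\epsilon(z^t)\le2^{-t}\epsilon_*,\qquad\theta(z^t)\ge m-2k\epsilon_*(1-2^{-t})\ge m-\eta.$$

Thus $|x^t|\ge2^t/\epsilon_*\to\infty$, while $|z^0|\le\sqrt2\,\omega$. This proves part B.

### 5.3 The length of the transient

The convex function $\max_ig_i$ has a nonempty bounded sublevel set, so it attains its minimum. At a minimizer, some convex combination of the gradients $\nabla g_i$ vanishes. Hence there are a unit vector $v\ge0$ and a constant $m>0$ with $\langle v,g(x)\rangle\ge-m$ for all $x$. Since $\lambda^+\ge\lambda+\gamma g(x)$, every solution satisfies

$$\langle v,\lambda^t\rangle\ge\langle v,\lambda^0\rangle-m\gamma t.$$

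With $\bar x$ and $h$ as in Sect. 4.7, every $\nu\in\Lambda$ satisfies $f(x^\star)\le L(\bar x,\nu)\le f(\bar x)-h|\nu|$. So $\Lambda$ has a finite diameter $\Delta$.

Take $R>4\Delta$ and $z^0:=(x^\star,\lambda^\star+Rv)\in B_R$. If $\gamma t\le R/(4m)$, then

$$|z^t|_Z\ge\langle v,\lambda^t-\lambda^\star\rangle-\Delta\ge R-m\gamma t-\Delta>R/2\ge\tfrac12|z^0|_Z.$$

This proves part C and completes the proof of Theorem 2. □

## 6 Conclusions

Under convexity, differentiability and two quadratic bounds at a KKT point, Algorithm (1) is semiglobally exponentially stable with an explicit stepsize and a universal overshoot. For polynomial programs with a Lagrangian of degree at least three, that stepsize has the optimal order in the radius of the initialization set, problem by problem. The main device is a Bregman correction to the Lyapunov function, which credits the algorithm with the damping that large constraint violations create.

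Two questions remain open. The best universal constant in the stepsize bound is only located between $1/12$ and $2$. For nonpolynomial data, our stepsize bound is sufficient, but we have not shown it to be necessary for each individual problem.

## A Proof of Lemma 5

By scaling $G$, assume that $m=1$. Let $x$ and $\lambda\ge0$ be unit vectors with $\theta:=\theta(x,\lambda)>0$. Then $|G(x)|\ge\theta$, and Euler's identity gives $|\nabla G(x)\lambda|\ge q\theta$.

Let $x'$ and $\lambda'$ be the normalizations of $\nabla G(x)\lambda$ and $G(x)$. Put $\xi:=x'-x$ and $\zeta:=\lambda'-\lambda$. Since $x,x',\lambda,\lambda'$ are unit vectors, $\langle x',\xi\rangle=\frac12|\xi|^2$ and $\langle\lambda',\zeta\rangle=\frac12|\zeta|^2$. Together with convexity, this gives

$$\langle\zeta,G(x)\rangle\ge\tfrac\theta2|\zeta|^2,\qquad1-\theta\ge\langle\lambda,G(x')-G(x)\rangle\ge\langle\nabla G(x)\lambda,\xi\rangle\ge\tfrac{q\theta}2|\xi|^2.\tag{24}$$

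Consequently,

$$\begin{aligned}
\theta(x',\lambda')-\theta&=\langle\zeta,G(x)\rangle+\langle\lambda,G(x')-G(x)\rangle+\langle\zeta,G(x')-G(x)\rangle\\
&\ge|\zeta|\big(\theta\sqrt q\,|\xi|-|G(x')-G(x)|\big).
\end{aligned}$$

Suppose that no $\eta$ has the required property. Then there is a sequence $(x_k,\lambda_k)$ with $\theta_k\to1$ and

$$|G(x_k')-G(x_k)|>\theta_k\sqrt q\,|\xi_k|.$$

In particular $\xi_k\ne0$, and (24) gives $\xi_k\to0$. Along a subsequence, $x_k\to\bar x$ and $\hat\xi_k\to v$. The limits are orthogonal unit vectors, and

$$|G(\bar x)|=1,\qquad|\nabla G(\bar x)^\top v|^2\ge q.\tag{25}$$

By homogeneity, $|G(\bar x+\sigma v)|^2\le(1+\sigma^2)^q$ for all real $\sigma$, with equality at $\sigma=0$. Comparing second derivatives at $0$ gives

$$|\nabla G(\bar x)^\top v|^2+\sum_{i=1}^rG_i(\bar x)\,v^\top\nabla^2G_i(\bar x)v\le q.$$

Every term of the sum is nonnegative, so by (25) every term vanishes.

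If $G_i(\bar x)=0$, then $\bar x$ minimizes $G_i$, and $\nabla G_i(\bar x)=0$. If $G_i(\bar x)>0$, then $\nabla^2G_i(\bar x)v=0$, because the Hessian is positive semidefinite. Euler's identity then gives

$$(q-1)\langle\nabla G_i(\bar x),v\rangle=\bar x^\top\nabla^2G_i(\bar x)v=0.$$

Hence $\nabla G(\bar x)^\top v=0$, which contradicts (25). □
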